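# A short proof of the limit theorem for the modified double smoothing bandwidth selector, with corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a corrected form of the main theorem of Beran, Feng and Heiler on the selector $\hat h_{\rm MDS}$, including its iterated pilot stage. The setting is an equidistant design, iid errors with four moments, a regression function with six continuous derivatives, and smooth even kernels. The first order condition turns the selector into a plug-in rule, and one Fourier inequality controls all of its random bandwidths at once. The theorem is false as printed: two boundary terms are missing from the variance, and some constants need correction. We prove the expansion of $\hat h_{\rm MDS}$ with these terms included. The normal limit at relative rate $n^{-1/2}$ holds if and only if they vanish, and in that case we also obtain the asymptotic covariance with the ASE optimal bandwidth.

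*Key Words:* Bandwidth selection, boundary terms, double smoothing, nonparametric regression, plug-in.

## 1 Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-0.5)/n,\quad i=1,\dots,n,\tag{1.1}$$

with centred iid errors of variance $\sigma^2>0$. For a kernel $G$ and a bandwidth $t$, write the Nadaraya-Watson smoother as

$$G_tY(x)=\frac{\sum_iG[(x-x_i)/t]\,Y_i}{\sum_iG[(x-x_i)/t]}.\tag{1.2}$$

The curve $m$ is estimated by $K_hY$, with $K$ of order two, and $h$ is to be chosen from the data.

Beran, Feng and Heiler (2000), cited below as BFH, proposed the modified double smoothing selector $\hat h_{\rm MDS}$ for this purpose. Their main result, Theorem 2, describes its asymptotic distribution. All comparisons below refer to the discussion paper of 2000. We have not seen the text of the journal version.

### 1.1 The target bandwidths

Fix $0<c<d<1$ and a weight $w\ge0$ in $C^2[c,d]$, taken to be zero outside $[c,d]$. BFH use $w=1$, and allowing a general $w$ costs nothing. With $\sum^*$ denoting summation over $c<x_i<d$, put

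$$\langle f_1,f_2\rangle=n^{-1}\sum\nolimits^*w(x_i)f_1(x_i)f_2(x_i),\qquad \|f\|_w^2=\langle f,f\rangle .$$

The averaged squared error $\Delta(h)=\|K_hY-m\|_w^2$ is minimized at $h_{\rm ASE}$. Its mean $M(h)$ is minimized at $h_{\rm M}$.

### 1.2 Motivation

Double smoothing goes back to Müller (1985). Its limit theory was developed by Härdle, Hall and Marron (1992) and by Heiler and Feng (1998); see also Neumann (1995). The only proof of Theorem 2 known to us is the outline in BFH. It splits the estimated bias into five error terms and treats the pilot through a proposition, a theorem and a corollary. The main calculations are imported from Härdle et al. (1988, 1992), Herrmann (1994), Heiler and Feng (1998) and Feng (1999).

None of those results is used here. Three observations take their place.

1. For *every* filter, even one chosen from the data, the size of the filtered noise is at most $O_p(\sqrt{\log n})$ times its nominal value. Uniformity in the bandwidths of the selector thus becomes a deterministic matter.
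2. The whole pilot iteration can be analysed by comparing two values of the criterion at each step.
3. The first order condition for $\hat h_{\rm MDS}$ is exactly a plug-in equation. Dividing it by the equation for $h_{\rm M}$ leaves one quadratic statistic with a non-random bandwidth.

The ingredients have precedents. The inequality behind the first observation is of the type due to Salem and Zygmund (1954). Controlling data-dependent filters by the Fourier transform of the noise is a device of adaptive filtering (Juditsky and Nemirovski, 2009). The kinship between presmoothed criteria and plug-in rules is familiar in density estimation (Hall, Marron and Park, 1992). Our expansion of $h_{\rm ASE}$ follows the plan of Härdle et al. (1988). A joint limit with $h_{\rm ASE}$ was obtained by Herrmann (1994) for the iterative plug-in rule of Gasser, Kneip and Köhler (1991).

### 1.3 Summary and organization

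Section 2 defines the selector. Section 3 states the assumptions and the results, and lists the corrections to BFH. Section 4 comments on the scope. The appendix contains all proofs. Besides elementary inequalities, they use only Bernstein's inequality and the Lindeberg and martingale central limit theorems.

## 2 The selector

### 2.1 The MDS criterion

There are two stages, indexed by the order $r$ of the kernel $G$ whose bandwidth is being selected. Each has a pilot kernel $\tilde G$:

$$(G,\tilde G)=(K,L)\ \text{ for } r=2,\qquad (G,\tilde G)=(L,\tilde L)\ \text{ for } r=4 .$$

Put $R(G)=\int G^2$, $\kappa_r=\int u^rG(u)\,du/r!$, $W=\int w$ and $I_r=\int w\,(m^{(r)})^2$. Following Gasser, Sroka and Jennen-Steinmetz (1986), let

$$\hat\sigma^2=\frac{2}{3(n-2)}\sum_{i=2}^{n-1}\left(Y_i-\tfrac12Y_{i-1}-\tfrac12Y_{i+1}\right)^2 .$$

The criterion with pilot bandwidth $p$, and its asymptotic counterpart, are

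$$\hat M_r(t,p)=\frac{\hat\sigma^2WR(G)}{nt}+\|(G_t-1)\tilde G_pY\|_w^2,\qquad F_r(t)=\frac{\sigma^2WR(G)}{nt}+\kappa_r^2I_rt^{2r}.$$

The minimizers $t_r$ of $F_r$ are $t_2=h_{\rm A}=c_0n^{-1/5}$ and $t_4=g_{\rm A}=c_sn^{-1/9}$, where

$$c_0^5=\frac{\sigma^2WR(K)}{4\kappa_2^2I_2},\qquad c_s^9=\frac{\sigma^2WR(L)}{8\kappa_4^2I_4}.$$

Here and below $C$ denotes a positive constant. By strong convexity,

$$\frac{F_r(ut_r)}{F_r(t_r)}=\frac{2r/u+u^{2r}}{2r+1}\ge1+\frac{(u-1)^2}{C},\qquad u>0.\tag{2.1}$$

### 2.2 The iteration

The procedure of BFH is the following.

1. Start from $\hat g_0=n^{-61/117}$.
2. For $j=1,2,\dots$ put $p_j=n^{4/117}\hat g_{j-1}$, and let $\hat g_j$ minimize $\hat M_4(\cdot,p_j)$.
3. Stop at $j=15$, or earlier on convergence, and call the last iterate $\hat g$.
4. Let $\hat h_{\rm MDS}$ minimize $\hat M_2(\cdot,\hat g)$.

Any convergence test is allowed, provided it implies $1/2\le\hat g_j/\hat g_{j-1}\le2$.

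## 3 Asymptotic results

We work under the following assumptions.

**A1.** $K$, $L$ and $\tilde L$ are even, vanish outside $[-1,1]$ and have integral one. $K$ has order 2 and $L$ has order 4. The derivatives $K'''$, $L'''$ and $\tilde L^{(4)}$ are bounded on $\mathbb R$.

**A2.** $m^{(6)}$ is continuous on $(0,1)$, $m'$ is bounded, and $I_2,I_4>0$.

**A3.** $m_4=E\epsilon_1^4<\infty$. We write $m_3=E\epsilon_1^3$.

**A4.** All minimizations are over an interval $H_n=[\underline h_n,\bar h_n]$ with $n\underline h_n\to\infty$, $n^{1/5}\underline h_n\to0$, $n^{1/9}\bar h_n\to\infty$ and $\bar h_n\to0$.

The smoothness required of the kernels is less than what BFH assume for the two stages. The remaining additions spell out conventions which they leave implicit. Evenness underlies their bias expansion, and $I_2,I_4>0$ is needed to define $c_0$ and $c_s$. Without some control of $m$ near 0 and 1, $\hat\sigma^2$ need not be consistent.

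We write $X\lesssim Y$ if $X/Y=O_p(\log^kn)$ for some $k$. We write $X\approx Y$ if $X\lesssim Y$ and $Y\lesssim X$.

### 3.1 Results on the pilot bandwidth

One proposition serves both stages.

**Proposition 1.** *Assume A1 to A4. Let $p$ be a possibly random bandwidth with $p\to0$ and $np\to\infty$ in probability. Let $\hat t$ minimize $\hat M_r(\cdot,p)$, and put $q=\min(p,t_r)$.*

*i) We have $q\lesssim\hat t\lesssim(nq)^{-1/(2r)}$.*

*ii) If $p\approx n^{-\alpha}$ with $0<\alpha<1/(2r+1)$, then $(\hat t/t_r-1)^2\lesssim p^2+(np^{2r+1})^{-1/2}$.*

**Corollary 1.** *Under A1 to A4, $|\hat g/g_{\rm A}-1|\lesssim n^{-1/13}$ and $|\hat h_{\rm MDS}/h_{\rm A}-1|\lesssim n^{-1/9}$.*

These crude rates are enough for the main theorem.

### 3.2 Results on $\hat h_{\rm MDS}$

Let $\phi=wm''$ on $[c,d]$. Integrals involving $\phi$ are taken over this interval. Define

$$\beta_0^2=\phi(c)^2+\phi(d)^2,\qquad\beta_1^2=\phi'(c)^2+\phi'(d)^2,\qquad \beta_0,\beta_1\ge0 .$$

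We say that **condition (B)** holds if $\beta_0=\beta_1=0$. Further, put

$$\gamma_1=\frac1{5\sigma^2},\qquad\gamma_2=\frac{2\sigma^4R(L''*L'')\int w^2}{25I_2^2},\qquad\gamma_3=\frac{4\sigma^2\int(\phi'')^2}{25I_2^2},$$

$$\gamma_4=-\frac{2\kappa_4\int\phi\,m^{(6)}}{5I_2},\qquad\gamma_5=-\frac{\sigma^2WR(L'')}{5I_2},$$

$$v_n^2=\frac{\gamma_2c_s^{-9}+\gamma_3}{n}+\frac{4\sigma^2}{25I_2^2}\left[\frac{\beta_1^2R(L)}{c_s\,n^{8/9}}+\frac{\beta_0^2R(L')}{c_s^3\,n^{2/3}}\right].\tag{3.1}$$

**Theorem 1.** *Assume A1 to A4.*

*i) There are non-random numbers $b_n=[\gamma_4c_s^4+\gamma_5c_s^{-5}+o(1)]\,n^{-4/9}$ and asymptotically standard normal variables $Z_n$ such that*

$$(\hat h_{\rm MDS}-h_{\rm M})/h_{\rm M}=\gamma_1(\hat\sigma^2-\sigma^2)+v_nZ_n+b_n.\tag{3.2}$$

*ii) If (B) holds, then*

$$n^{7/10}(\hat h_{\rm MDS}-h_{\rm M}-h_{\rm M}b_n)\longrightarrow N(0,\sigma_2^2)\tag{3.3}$$

*in distribution, where $h_{\rm M}b_n=O(n^{-29/45})$ and*

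$$\sigma_2^2=\frac{c_0^2}{25}\left[\frac{35}9+\Big(\frac{m_4}{\sigma^4}-3\Big)+\frac{4\sigma^2\int(\phi'')^2}{I_2^2}\right]+c_0^2c_s^{-9}\gamma_2 .$$

*If (B) fails, then $n^{7/10}(\hat h_{\rm MDS}-a_n)$ is not bounded in probability for any non-random sequence $a_n$.*

*iii) If (B) holds, the left side of (3.3) and $n^{3/10}(h_{\rm ASE}-h_{\rm M})$ converge jointly to a centred normal law with covariance*

$$\sigma_{12}=-\frac1{25\kappa_2}\left[\frac{m_3\int\phi}{\sigma^2I_2}+\frac{2\sigma^2\int(\phi')^2}{I_2^2}\right].\tag{3.4}$$

*In particular, $\sigma_{12}<0$ if $m_3=0$ and $\kappa_2>0$.*

**Remark 1.** Theorem 2 of BFH has $w=1$ and omits both the bracket in (3.1) and condition (B). In that form it is false, so it cannot be proved without a change. For $w=1$, (B) says that $m''$ and $m'''$ vanish at $c$ and $d$. Their test function $2\sin(2\pi(x-0.5))$ violates this for every choice of $c$ and $d$. By (3.2), the relative fluctuations of the selector are then of exact order $n^{-1/3}$ or $n^{-4/9}$, rather than $n^{-1/2}$.

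On the other hand, if $w$ and $w'$ vanish at $c$ and $d$, then (B) holds for every $m$.

**Remark 2.** For $w=1$, the constants $\gamma_1,\gamma_3,\gamma_4,\gamma_5$ agree with those of BFH. The differences are as follows.

- Our $\gamma_2$ is twice the printed one.
- The $\gamma$'s are multiplied by powers of the pilot constant $c_s$, where BFH have $c_0$.
- In $\sigma_{12}$, $m'''$ replaces $m^{(4)}$. The printed leading factor $2/(25\kappa_2)$ would be correct if $\kappa_2$ stood for $\int u^2K$.
- The printed $\sigma_2^2$ has a term in $m_3\int_c^dm^{(4)}$, which is zero under (B).

We read their covariance statement as a statement about the joint limit law.

## 4 Concluding remarks

To first order, $\hat h_{\rm MDS}$ is a plug-in rule centred at $h_{\rm M}$ instead of $h_{\rm A}$. The proof shows that its pilot need only have relative error $O_p(n^{-a})$ for some $a>1/18$. This is why six derivatives of $m$ suffice for both stages. The theorem also suggests replacing the sharp cut-off at $c$ and $d$ by a smooth weight, since this removes the boundary terms.

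Like Theorem 2 of BFH, our result concerns kernel orders 2 and 4. We do not address their side remark that a bounded $K'$ would be enough.

## Appendix: Proofs

**Notation.** Extend the grid $x_i$ to $i\in\mathbb Z$, with $\epsilon_i=0$ outside $1,\dots,n$. Put $\|f\|^2=n^{-1}\sum_{i\in\mathbb Z}f(x_i)^2$, so that $\|f\|_w\le C\|f\|$.

A *filter* is an operator $Af(x)=\sum_ka_kf(x-k/n)$ with finitely many non-zero weights. Their $\ell^1$ and $\ell^2$ norms are denoted by $|A|_1$ and $|A|_2$. Filters commute with each other and with differentiation in $x$. We use the filters

$$\nabla f(x)=n[f(x+1/n)-f(x)],\qquad \nabla^2f(x)=n^2[f(x+1/n)-2f(x)+f(x-1/n)].$$

Only points within $o(1)$ of $[c,d]$ enter the criteria, and pointwise bounds involving $m$ refer to such points. At those design points, (1.2) is the filter $G_t$ with weights $G(k/nt)/\sum_lG(l/nt)$. Let $D=t\,\partial/\partial t$ denote differentiation in the logarithm of the bandwidth.

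If $\psi$ has compact support and a Lipschitz derivative, the trapezoidal rule gives $N^{-1}\sum_k\psi(k/N)=\int\psi+O(N^{-2})$. Hence, for $G=K,L$, the moments $\sum_ka_k(k/n)^j$ of $G_t$ and of $DG_t$ are, respectively,

$$t^j\Big[\int u^jG+O((nt)^{-2})\Big]\quad\text{and}\quad t^j\Big[j\int u^jG+O((nt)^{-2})\Big].\tag{A.1}$$

There is no error for $j=0$ or for odd $j$. Every use of Taylor's formula below relies on these moments.

Finally, since $m$ is Lipschitz, expanding the squares in $\hat\sigma^2$ gives

$$\hat\sigma^2-\sigma^2=n^{-1}\sum_{k=1}^n\left(\epsilon_k^2-\sigma^2-\tfrac43\epsilon_k\epsilon_{k-1}+\tfrac13\epsilon_k\epsilon_{k-2}\right)+O_p(n^{-1})=O_p(n^{-1/2}).\tag{A.2}$$

**Lemma 1.** *There is a variable $\Omega_n=O_p(\sqrt{\log n})$ such that $\|A\epsilon\|\le\Omega_n|A|_2$ for all filters $A$ simultaneously.*

*Proof.* By Parseval's identity we may take $\Omega_n=n^{-1/2}\sup_\theta|\sum_j\epsilon_je^{\mathrm ij\theta}|$. With probability tending to one, truncating the errors at $n^{1/3}$ changes none of them. The truncated errors have mean $O(1/n)$. Bernstein's inequality and a union bound then bound the sum by $C\sqrt{n\log n}$ at $n^2$ equally spaced values of $\theta$, with probability tending to one. Between neighbouring values the sum varies by at most $2\pi n^{-1}\sum|\epsilon_j|=O_p(1)$. ∎

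**Lemma 2.** *Let $X_n=\sum_{k=1}^nd_k$, where*

$$d_k=\alpha_k\epsilon_k+\alpha_k'(\epsilon_k^2-\sigma^2)+\epsilon_k\sum_{j<k}q_{jk}\epsilon_j$$

*has non-random coefficients depending on $n$. Suppose that $\max_k(\alpha_k^2+\alpha_k'^2+\sum_jq_{jk}^2)=O(1/n)$, and that $q_{jk}=0$ for $k-j>l_n$, where $l_n=o(n)$. If ${\rm Var}\,X_n\to v$, then $X_n\to N(0,v)$ in distribution.*

*Proof.* The $d_k$ are martingale differences. By McLeish (1974), it suffices that $E\max_kd_k^2\to0$ and $\sum d_k^2\to v$ in probability. Since $E(\epsilon_k\sum_jq_{jk}\epsilon_j)^4=O(n^{-2})$, the variables $nd_k^2$ are uniformly integrable. This gives the first condition. They are also $l_n$-dependent, so truncation and Chebyshev's inequality give $\sum(d_k^2-Ed_k^2)\to0$ in probability, which is the second. ∎

**Proof of Proposition 1.** Because $\tilde G$ is even, $\tilde G_pm^{(r)}=m^{(r)}+O(p^2)$. Taylor's formula applied to $\tilde G_pm$ therefore gives, uniformly for $t\in H_n$,

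$$\|(G_t-1)\tilde G_pm\|_w=|\kappa_r|I_r^{1/2}t^r\,[1+O(t^2+p^2+n^{-1})]+O(n^{-2}).\tag{A.3}$$

Since $|G_t-1|_1\le C$, we have $|(G_t-1)\tilde G_p|_2\le C(np)^{-1/2}$. If $n^{-1/2}\le t\le p$, Taylor's formula applied to $\tilde G(\cdot/p)$ shows that each of the $O(np)$ non-zero weights of this filter is $O((t/p)^r/(np))$. By Lemma 1, uniformly in $t$,

$$\|(G_t-1)\tilde G_p\epsilon\|_w\lesssim\begin{cases}(np)^{-1/2}&\text{for all }t\in H_n,\\ t^r(np^{2r+1})^{-1/2}&\text{for }n^{-1/2}\le t\le p.\end{cases}\tag{A.4}$$

*i)* By (A.3) and the first bound in (A.4),

$$\hat M_r(\hat t,p)\le\hat M_r(t_r,p)\lesssim(nt_r)^{-1}+(np)^{-1}\le2(nq)^{-1}.$$

The variance term of $\hat M_r(\hat t,p)$ now gives $\hat t\gtrsim q$. The bias term, together with (A.3), (A.4) and the triangle inequality, gives $\hat t^{\,r}\lesssim(nq)^{-1/2}$.

*ii)* Here i) gives $\hat t\approx t_r$. Put $\delta=p^2+(np^{2r+1})^{-1/2}$. By (A.2), (A.3) and the second bound in (A.4),

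$$|\hat M_r(t,p)/F_r(t)-1|\lesssim\delta\qquad\text{at } t=\hat t \text{ and at } t=t_r .$$

Since $\hat M_r(\hat t,p)\le\hat M_r(t_r,p)$, it follows that $F_r(\hat t)/F_r(t_r)-1\lesssim\delta$. Now apply (2.1). ∎

**Proof of Corollary 1.** Let $q_j=\min(p_j,g_{\rm A})$, and recall that $p_1=n^{-57/117}$. By induction, Proposition 1 i) gives

$$q_j\gtrsim\min\big(n^{-(61-4j)/117},\,n^{-1/9}\big),\qquad p_{j+1}\lesssim n^{4/117}(nq_j)^{-1/8}\lesssim n^{-7/234}.$$

These bounds also ensure that the proposition applies at the next step. For $j\ge12$ we obtain $q_j\approx n^{-1/9}$, hence $\hat g_j\approx n^{-1/9}$ and $p_{j+1}\approx n^{-1/13}$.

If the iteration stops early at step $j$, then $p_j\approx n^{4/117}\hat g_j\gtrsim n^{4/117}q_j$. Outside an event of vanishing probability this forces $q_j=g_{\rm A}$. Again $\hat g_j\approx n^{-1/9}$ and $p_j\approx n^{-1/13}$.

So the last pilot bandwidth is $\approx n^{-1/13}$ in either case. Apply Proposition 1 ii) to it with $r=4$, and then to $p=\hat g$ with $r=2$. ∎

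**Proof of Theorem 1.** Write $\hat h=\hat h_{\rm MDS}$, $g=g_{\rm A}$, $\mu=\nabla^2m$ and $\eta=n^{-1/13}$. By Corollary 1,

$$|\hat g/g-1|+\hat h/g\lesssim\eta.\tag{A.5}$$

*Step 1. The selector solves a plug-in equation.* For $k\ge1$,

$$f(x+k/n)-2f(x)+f(x-k/n)=n^{-2}\sum_{|l|<k}(k-|l|)\,\nabla^2f(x+l/n).$$

The filters $K_h-1$ and $DK_h$ are even and have total weight zero. They therefore factor as

$$K_h-1=\kappa_2h^2P_1\nabla^2,\qquad DK_h=2\kappa_2h^2P_2\nabla^2 .$$

Here $P_1$ and $P_2$ are even filters supported on $|k|\le nh$, with $|P_i|_1\le C$. By (A.1), their total weights are $1+O((nh)^{-2})$.

Put $J(h)=\langle P_1\mu,P_2\mu\rangle$. For $h$ of exact order $n^{-1/5}$, Taylor's formula for $(K_h-1)m$ and $DK_hm$ gives

$$J(h)=I_2+C_1h^2+O(n^{-4/5})\tag{A.6}$$

with a constant $C_1$. Since $M(h)=\sigma^2\langle1,1\rangle|K_h|_2^2+\|(K_h-1)m\|_w^2$, for such $h$ we also have

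$$DM(h)=-\frac{\sigma^2WR(K)}{nh}\,[1+O(n^{-4/5})]+4\kappa_2^2h^4J(h).\tag{A.7}$$

By Taylor's formula, $M/F_2\to1$ uniformly on $H_n$. Hence (2.1) shows that $h_{\rm M}/h_{\rm A}\to1$. Thus $DM(h_{\rm M})=0$, which improves this to $h_{\rm M}/h_{\rm A}=1+O(n^{-2/5})$.

With probability tending to one, $\hat h$ is also an interior minimizer. Its first order condition is

$$4\kappa_2^2\hat h^5\hat J=\hat\sigma^2WR(K)/n,\qquad\hat J=\langle P_1\nabla^2L_{\hat g}Y,\;P_2\nabla^2L_{\hat g}Y\rangle,$$

where from now on the $P_i$ are taken at $h=\hat h$. Dividing by the condition for $h_{\rm M}$ gives

$$\Big(\frac{\hat h}{h_{\rm M}}\Big)^5=\frac{\hat\sigma^2}{\sigma^2}\cdot\frac{J(h_{\rm M})}{\hat J}\,[1+O(n^{-4/5})].\tag{A.8}$$

*Step 2. Removing the random bandwidths.* Put

$$b=(L_g-1)\mu,\qquad\xi=\nabla^2L_g\epsilon,\qquad T=2\langle m'',b+\xi\rangle+\|b+\xi\|_w^2 .$$

These involve only the non-random bandwidth $g$. We have $b=O(g^4)$ and $\|\xi\|=O_p(n^{-2/9})$. We claim that

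$$\hat J=J(h_{\rm M})+T+o_p(v_n).\tag{A.9}$$

To prove this, write

$$P_i\nabla^2L_{\hat g}Y=P_i\mu+(b+\xi)+e_i+\nabla^2f_i,$$

$$e_i=P_i(L_{\hat g}-L_g)\mu+(P_i-1)b,\qquad f_i=(P_iL_{\hat g}-L_g)\epsilon .$$

Taylor's formula gives $DL_t\mu=O(g^4)$ for $t$ near $g$, and $b''=O(g^2)$. By (A.5), therefore,

$$\sup|e_i|\lesssim\eta g^4+\hat h^2g^2\lesssim\eta n^{-4/9}.$$

Next, $L$, $L'$ and $L''$ are Lipschitz. So for $k\le2$, translating $L(\cdot/g)$ by at most $\hat h$ and replacing $g$ by $\hat g$ changes its $k$-th derivative by $\lesssim\eta g^{-k}$. Each of the $O_p(ng)$ non-zero weights of $\nabla^k(P_iL_{\hat g}-L_g)$ is thus $\lesssim\eta g^{-k}/(ng)$, uniformly. Lemma 1 gives

$$\|\nabla^kf_i\|\lesssim\eta g^{-k}n^{-4/9},\qquad k=0,1,2.\tag{A.10}$$

Now multiply out $\hat J$, using $P_i\mu=m''+O_p(n^{-2/5})$ and the Cauchy-Schwarz inequality:

$$\big|\hat J-J(\hat h)-T-\langle m'',\nabla^2(f_1+f_2)\rangle\big|\lesssim n^{-2/5-2/9}+\eta n^{-4/9}.$$

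By (A.6) and Corollary 1, $|J(\hat h)-J(h_{\rm M})|\lesssim n^{-2/5-1/9}$. Both bounds are smaller than $n^{-1/2}$ by a power of $n$.

It remains to bound $\langle m'',\nabla^2f_i\rangle$. Extend $\phi$ by zero outside $(c,d)$. It is then the sum of a function with Lipschitz derivative, two steps of heights $\phi(c)$ and $-\phi(d)$, and two ramps of slopes $\phi'(c)$ and $-\phi'(d)$. Summing by parts twice gives, for finitely supported $f$,

$$|\langle m'',\nabla^2f\rangle|\le C\,(\|f\|+\beta_1\|f\|_\infty+\beta_0\|\nabla f\|_\infty).$$

Also $\|f\|_\infty^2\le2\|f\|\,\|\nabla f\|$, by telescoping $f^2$. With (A.10) this yields

$$|\langle m'',\nabla^2f_i\rangle|\lesssim\eta g^{-1/2}\,(n^{-1/2}+\beta_1n^{-4/9}+\beta_0n^{-1/3}).$$

The bracket has the order of $v_n$, and $\eta g^{-1/2}=O(n^{-1/13+1/18})$. This proves (A.9).

*Step 3. The statistic $T$.* We first record a calculation that will be used twice. Let $G_1,G_2$ be even continuous functions supported on $[-1,1]$. Let $A_1,A_2$ be non-random filters supported on $|k|\le nt+1$, with weights $(nt)^{-1}[G_i(k/nt)+o(1)]$, where $t\to0$ and $nt\to\infty$.

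The coefficients of the quadratic form $\langle A_1\epsilon,A_2\epsilon\rangle$ are $O(n^{-2}t^{-1})$ and vanish for $|j-k|>2nt+2$. Unless $x_j$ is within $2t$ of $c$ or $d$, a Riemann sum shows that the $(j,k)$ coefficient is

$$n^{-2}t^{-1}\big[w(x_j)\,(G_1*G_2)((x_j-x_k)/t)+o(1)\big].$$

The centred diagonal part has variance $O(n^{-3}t^{-2})$. Consequently

$$nt^{1/2}\big(\langle A_1\epsilon,A_2\epsilon\rangle-E\langle A_1\epsilon,A_2\epsilon\rangle\big)=Q+o_p(1),\qquad Q=\sum_{j<k}q_{jk}\epsilon_j\epsilon_k,\tag{A.11}$$

where $q_{jk}=O(n^{-1}t^{-1/2})$ satisfies the conditions of Lemma 2, and

$${\rm Var}\,Q\to2\sigma^4R(G_1*G_2)\int w^2 .$$

Let $Q_g$ be this form for $A_1=A_2=g^2\nabla^2L_g$, so that $G_1=G_2=L''$. Put $\ell=\nabla^2L_g\phi$. Since $\langle b,\xi\rangle=O_p(n^{-2/3})$,

$$T-ET=2n^{-1}\sum_j\ell(x_j)\epsilon_j+c_s^{-9/2}n^{-1/2}Q_g+o_p(n^{-1/2}).\tag{A.12}$$

Moreover $b=\kappa_4g^4m^{(6)}+o(g^4)$ and $E\|\xi\|_w^2\sim\sigma^2WR(L'')/(ng^5)$. Thus $b_n:=-ET/(5I_2)$ has the form stated in the theorem.

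A Riemann sum gives $\ell(x)=\int_c^dg^{-3}L''((x-y)/g)\phi(y)\,dy+O(n^{-2/3})$. After two integrations by parts,

$$\ell(x)=\int_c^d\frac1gL\Big(\frac{x-y}g\Big)\phi''(y)\,dy-\left[\frac{\phi(y)}{g^2}L'\Big(\frac{x-y}g\Big)+\frac{\phi'(y)}gL\Big(\frac{x-y}g\Big)\right]_{y=c}^{y=d}+O(n^{-2/3}).$$

Put $\Lambda(f)=n^{-1/2}\sum^*f(x_j)\epsilon_j$. There are two cases.

* If (B) holds, then $\ell$ is bounded, and it converges to $\phi''$ on $(c,d)$ and to 0 outside, locally uniformly away from $c$ and $d$. The linear term in (A.12) is therefore $2n^{-1/2}\Lambda(\phi'')+o_p(n^{-1/2})$. It is uncorrelated with $Q_g$, and Lemma 2 applies to their sum.
* If (B) fails, then $n^{-1}\sum\ell(x_j)^2$ is asymptotic to $\beta_0^2R(L')g^{-3}$ when $\beta_0>0$, and to $\beta_1^2R(L)g^{-1}$ otherwise. The linear term then dominates in (A.12). Since $\max\ell(x_j)^2/\sum\ell(x_j)^2=O(1/(ng))$, Lindeberg's theorem applies to it.

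In both cases $(T-ET)/(5I_2v_n)\to N(0,1)$. In particular $T=O_p(n^{-1/3})$. Insert (A.9) into (A.8) and linearize, using $J(h_{\rm M})=I_2+O(n^{-2/5})$. The result is

$$\hat h/h_{\rm M}-1=\gamma_1(\hat\sigma^2-\sigma^2)+b_n-\frac{T-ET}{5I_2}+o_p(v_n).\tag{A.13}$$

This proves i). If (B) fails, then $\sqrt n\,v_n\to\infty$ and $(\hat h/h_{\rm M}-1-b_n)/v_n\to N(0,1)$, which proves the last assertion of ii).

*Step 4. The bandwidth $h_{\rm ASE}$.* Let

$$U(h)=\Delta(h)-M(h)=2\langle(K_h-1)m,K_h\epsilon\rangle+\|K_h\epsilon\|_w^2-E\|K_h\epsilon\|_w^2 .$$

For $k\le2$, the filter $D^kK_h$ has $O(nh)$ weights of size $O(1/(nh))$, and $D^k(K_h-1)m=O(h^2)$. Taking variances of the linear and quadratic parts gives

$$E(D^kU)^2\le C\,(h^4/n+n^{-2}h^{-1})\le Ch\,F_2(h)^2,\qquad k=0,1,2.\tag{A.14}$$

Apply the inequality $\sup z^2\le2\int_{H_n}[z^2+(Dz)^2]\,dh/h$ to $z=U/F_2$, noting that $|DF_2|\le4F_2$. This gives $E\sup z^2\le C\bar h_n\to0$. So $\Delta/F_2\to1$ uniformly in probability, and $h_{\rm ASE}/h_{\rm M}\to1$ by (2.1).

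By the Cauchy-Schwarz inequality and (A.14), with probability tending to one,

$$|DU(h_{\rm ASE})-DU(h_{\rm M})|^2\le\Big|\log\frac{h_{\rm ASE}}{h_{\rm M}}\Big|\int_{h_{\rm M}/2}^{2h_{\rm M}}(D^2U)^2\,\frac{dh}h=o_p(n^{-9/5}).$$

By (A.6) and (A.7), the condition $D\Delta(h_{\rm ASE})=0$ therefore becomes

$$20\kappa_2^2I_2h_{\rm M}^4\,(h_{\rm ASE}/h_{\rm M}-1)[1+o_p(1)]=-DU(h_{\rm M})+o_p(n^{-9/10}).$$

At $h=h_{\rm M}$, the linear part of $DU$ is

$$2n^{-1}\sum_j\epsilon_j\,\big\{K_h(w\,DK_hm)+DK_h(w\,(K_h-1)m)\big\}(x_j).$$

The expression in braces is $O(h^2)$ everywhere. Except within $h$ of $c$ and $d$, it equals $h^2[2\kappa_2\phi(x_j)+o(1)]$, because $K_h$ and $DK_h$ have total weights 1 and 0. The quadratic part of $DU$ is the centred version of $2\langle K_h\epsilon,DK_h\epsilon\rangle$. Let $Q_h$ be the form (A.11) for $A_1=K_h$ and $A_2=DK_h$, so that $G_1=K$ and $G_2=-(uK)'$. We obtain

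$$n^{3/10}(h_{\rm ASE}-h_{\rm M})=-\frac{\Lambda(\phi)}{5\kappa_2I_2c_0}-\frac{Q_h}{10\kappa_2^2I_2c_0^{7/2}}+o_p(1).\tag{A.15}$$

*Step 5. The joint limit.* Assume (B). Let $S$ be $\sqrt n/\sigma^2$ times the average in (A.2). By (A.12) and (A.13),

$$n^{7/10}(\hat h-h_{\rm M}-h_{\rm M}b_n)=\frac{c_0}5\left[S-\frac{2\Lambda(\phi'')}{I_2}-\frac{Q_g}{I_2c_s^{9/2}}\right]+o_p(1).\tag{A.16}$$

The off-diagonal forms in $S$, $Q_h$ and $Q_g$ are uncorrelated with every $\epsilon_j$ and every $\epsilon_j^2$. They live on the scales $1/n\ll h_{\rm M}\ll g$. Two such forms on scales $t\ll t'$ share $O(n^2t)$ index pairs, so their covariance is

$$O\big(n^2t\cdot n^{-2}(tt')^{-1/2}\big)=O\big((t/t')^{1/2}\big)\to0 .$$

The variances of $Q_g$ and $Q_h$ were found in Step 3. The remaining moments are

$${\rm Var}\,S\to\frac{m_4}{\sigma^4}-1+\frac{16}9+\frac19,\qquad {\rm Cov}(S,\Lambda(f))\to\frac{m_3}{\sigma^2}\int_c^d f,$$

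$${\rm Cov}(\Lambda(f),\Lambda(\tilde f))\to\sigma^2\int_c^d f\tilde f .$$

Lemma 2 applies to every linear combination of the leading terms in (A.15) and (A.16), so they are jointly asymptotically normal. Under (B) we have $\int\phi''=0$ and $\int\phi\,\phi''=-\int(\phi')^2$. Substituting gives the variance $\sigma_2^2$ in (3.3) and the covariance (3.4). Finally, $\int(\phi')^2>0$ because $\phi(c)=0$ and $I_2>0$. This completes the proof of ii) and iii). ∎
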